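# Hiding Curvature at Every Accuracy in Distributed Quadratic Optimization: An Arithmetic Dichotomy for Finite Sets of Rational Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DPP² algorithm of Ou, Wang, Liu and Lu protects objectives that differ in curvature, but its certified privacy budget diverges as its error tends to zero. This paper asks whether protecting curvature forces such growth. We consider $N\ge2$ nodes with quadratic, possibly nonconvex objectives in any dimension, and an eavesdropper who reads every message. Each Hessian belongs to a public finite set of rational matrices, every possible total Hessian is invertible, and adjacent instances share their solution and their local gradients at it. We prove a dichotomy governed by a lattice condition. In one case, every accuracy fixed in advance is attainable with $(O(\log(2/\beta)),\beta)$-differential privacy, and every finite set of rational instances can be solved exactly with budget zero. In the other case, the optimal budget over all protocols diverges for every $\beta$ below an explicit threshold. For example, let two nodes have scalar curvatures in $\{1,3\}$ and $\{b,b+2\}$, with $b>0$ rational, and let $0<\beta<1/2$. The optimal budget diverges if and only if $b$ is an odd integer.

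## I. Introduction

In distributed optimization, $N$ nodes seek a stationary point of
$$f(x)=\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d,$$
where only node $i$ knows $f_i$. Differential privacy (DP) requires their messages to have similar distributions on adjacent instances. The choice of adjacency determines which features of $f_i$ are protected.

Several guarantees leave out the curvature at the solution. In [2], [3], adjacent objectives differ by an affine function. In [4], a finite budget coexists with exact convergence, but adjacent gradients must coincide near the optimum. DPP² [1] asks only that the gradients differ by a bounded amount, so it also covers curvature. However, its budget for $K$ iterations is a multiple of $\sum_{k\le K}r^{-k}$, where $r<1$ is the noise decay rate [1, Theorem 3]. Even with linear convergence, this certificate is polynomial in $1/\alpha$ at accuracy $\alpha$.

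Some growth is inevitable if adjacent instances have different solutions, because an accurate protocol discloses the solution. See [5] for gradient tracking and Lemma 1 below. We therefore compare instances that have the same solution and the same local gradients there, and ask whether the budget must still diverge.

**Table I.** Privacy guarantees. The rows use different adjacency relations. The last two assume quadratic objectives with finitely many rational Hessians.

| Work | Difference of adjacent objectives | Accuracy | Budget |
|---|---|---|---|
| DiaDSP [2] | affine | neighborhood | finite $\epsilon$ |
| [4] | constant near $x^*$ | exact | finite $\epsilon$ |
| DPP² [1] | bounded gradient | $\alpha$ | $\epsilon=\mathrm{poly}(1/\alpha)$ |
| **This paper**, unlocked case | quadratic, stationary at $x^*$ | any preset $\alpha$ | $(O(\log(2/\beta)),\beta)$ |
| **This paper**, locked case | quadratic, stationary at $x^*$ | $\alpha\to0$ | $\epsilon\to\infty$ for all protocols, small $\beta$ |

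The closest results come from secure computation. Kushilevitz [6] and Beaver [7] characterize the finite two-party functions that can be computed with perfect privacy, and Haupt and Hitzig [8] give a version for many agents and one observer. The same obstruction rules out statistical privacy for a fixed finite function [9], [10]. This shows that some leakage occurs, which is compatible with a finite DP budget.

Our contributions, in the setting of the abstract, are as follows.

1) **An exact criterion:** We define when the sets of possible Hessians are *locked*. For all sufficiently small $\beta>0$, the optimal budget stays bounded as $\alpha\to0$ if and only if they are not locked.

2) **A budget independent of accuracy:** In the unlocked case, one random perturbation suffices for any preset accuracy. Under a congruence condition, an explicit algorithm attains this in $O(\log(1/\alpha))$ iterations. It combines Dixon's $p$-adic lifting [11] with a form of objective perturbation [12] that also randomizes denominators.

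3) **A lower bound for all protocols:** In the locked case, we amplify the obstruction of [6]–[10] from positive leakage to an unbounded budget. The proof uses the multidimensional Szemerédi theorem [13]. It allows real-valued messages and any finite number of rounds.

4) **Arithmetic tests:** In dimension one, the criterion is the existence of a common prime factor. For two nodes with two Hessians each, it asks whether an explicit matrix has an eigenvalue whose reciprocal is an algebraic integer.

Section II states the model. Sections III and IV develop the algorithm and its convergence. Section V gives the dichotomy, Section VI an example, and Section VII concludes. Proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms are natural. The letter $C$ denotes positive constants that depend only on the sets of possible Hessians, and hence on $N$ and $d$. Congruences modulo $p^k$ are entrywise, among rationals with denominators prime to $p$.

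## II. Problem Formulation

### A. Distributed Optimization Problem

Each of $N\ge2$ nodes in a connected graph holds
$$f_i(x)=\tfrac12x^{\mathsf T}H_ix+u_i^{\mathsf T}x,\qquad H_i\in\mathcal H_i,\quad u_i\in[-U,U]^d.$$
The bound $U>0$ and the *catalog* $(\mathcal H_1,\dots,\mathcal H_N)$ are public. A choice $(H_1,\dots,H_N)$ is a *profile*.

**Assumption 1.** Each $\mathcal H_i$ is a nonempty finite set of rational symmetric matrices, and $H=\sum_iH_i$ is invertible for every profile.

The *outcome* of an instance consists of its stationary point and its local gradients there:
$$x^*=-H^{-1}\sum_iu_i,\qquad g_i=H_ix^*+u_i .$$

A *protocol* has a finite horizon, during which the nodes speak in turn. Each message lies in a standard Borel space. Its distribution depends on the sender's objective and all earlier messages, as does that of each node's final estimate $\hat x_i$. This covers private random states and public randomness, but not shared secret keys. The eavesdropper's observation $\mathcal O$ is the list of all messages. The graph plays no further role, since relaying a message discloses nothing new.

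A protocol is *$\alpha$-accurate* if $\mathbb E\|\hat x_i-x^*\|^2\le\alpha^2$ for every node and instance.

### B. Differential Privacy

The following lemma is a form of the fact that independent parties cannot agree on a secret in public [14].

**Lemma 1.** Under Assumption 1, fix a profile and draw $u_1,\dots,u_N$ independently. Every $\alpha$-accurate protocol satisfies
$$\sum_i\mathbb E\|u_i-\mathbb E[u_i\mid\mathcal O]\|^2\le9\|H\|^2\alpha^2 .$$

*Proof.* See Appendix A.

Thus an eavesdropper who knows the profile learns the outcome. We concede the outcome and protect the profile.

**Definition 1 (Adjacency).** Two instances are adjacent if they differ at one node and have the same outcome.

The gradients at that node then differ by $(H_i-H_i')(x-x^*)$. On a bounded region, this is a special case of the $\delta$-adjacency in [1].

**Definition 2 (Privacy).** A protocol is $(\epsilon,\beta)$-DP if
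$$\mathbb P(\mathcal O\in A\mid F)\le e^\epsilon\,\mathbb P(\mathcal O\in A\mid F')+\beta$$
for all adjacent instances $F,F'$ and all events $A$. We write $\epsilon^*(\alpha,\beta)$ for the infimum of $\epsilon\ge0$ over $\alpha$-accurate $(\epsilon,\beta)$-DP protocols.

### C. Locked Catalogs

Fix a reference profile $(H_1^0,\dots,H_N^0)$ with sum $H^0$. We identify an outcome with the point $w=(w_1,\dots,w_N)$ given by $w_i=g_i-H_i^0x^*$. These are the linear terms that produce the outcome under the reference profile. For $S\in\mathcal H_i$ and $E=S-H_i^0$, put
$$X_{i,S}=E(H^0+E)^{-1},\qquad \pi_{i,S}(w)=w_i+X_{i,S}\sum_{j\ne i}w_j. \tag{1}$$
If node $i$ has Hessian $S$ and the outcome is $w$, then
$$u_i=w_i+E(H^0)^{-1}\sum_jw_j=(H^0+E)(H^0)^{-1}\pi_{i,S}(w).$$
Its input is therefore equivalent to the pair $(S,\pi_{i,S}(w))$.

**Definition 3 (Lock).** The catalog is *locked* if there are finitely generated subgroups $\Lambda_1,\dots,\Lambda_N$ of $\mathbb Q^d$, not all zero, such that
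$$\Lambda_i\subseteq\sum_{S\in\mathcal H_i}\sum_{j\ne i}X_{i,S}\Lambda_j\qquad\text{for every }i. \tag{2}$$

Theorems 2 and 3 will show that this property does not depend on the reference profile.

## III. Algorithm Development

Like DPP², the construction has a deterministic tier and a random tier. Multiplying all objectives by a common denominator, we assume that the Hessians are integer matrices. This changes neither $x^*$ nor the matrices $X_{i,S}$.

### A. First-tier Privacy Protection

The first tier solves a rational instance and discloses only its outcome.

**Lemma 2.** Suppose Assumption 1 holds and the catalog is unlocked. For every finite $\mathcal U\subset\mathbb Q^d$, some deterministic protocol computes the outcome exactly whenever all $u_i\in\mathcal U$. Its observation is a function of the outcome alone.

*Proof.* See Appendix B.

That protocol may be slow. A fast one exists under the following condition.

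**Assumption 2.** There is a prime $p\nmid\det H^0$ such that $S\equiv H_i^0\pmod p$ for all $i$ and all $S\in\mathcal H_i$.

Choose an integer matrix $G$ with $GH^0\equiv I\pmod p$. Given linear terms $z_i$ with denominators prime to $p$, start from $x^0=0$ and iterate
$$r_i^k=(H_ix^k+z_i)\bmod p^{k+1},\qquad x^{k+1}=\Big(x^k-G\sum_ir_i^k\Big)\bmod p^{k+1}. \tag{3}$$
This is Dixon's lifting [11], written as a preconditioned gradient method. As shown in Appendix C, the reduction modulo $p^{k+1}$ erases the private part of the Hessian from each message.

### B. Second-tier Privacy Protection

Real linear terms must first be rounded. Rounding to a fixed grid is unsafe, because the denominator of the resulting solution can expose $\det H$. We therefore randomize the denominator too.

Let $Q$ be the least common multiple of $|\det H|$ over all profiles. For $z\in\mathbb Z[1/Q]^d$, let $\operatorname{dep}(z)$ be the least $k\ge0$ with $Q^kz\in\mathbb Z^d$. Given a unit $\sigma>0$, node $i$ sets $y_i=u_i/\sigma$ and draws $z_i\in\mathbb Z[1/Q]^d$ according to
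$$\mathbb P(z_i=z)\ \propto\ (eQ^d)^{-\operatorname{dep}(z)}\,e^{-\|z-y_i\|_1}. \tag{4}$$
The *rounded outcome* consists of $\tilde x=-H^{-1}\sum_iz_i$ and $\tilde g_i=H_i\tilde x+z_i$.

### C. Distributed Implementation

Under Assumption 2, $p\nmid Q$, so the two tiers can be combined.

> **Algorithm 1**
> 1. **Input:** $\sigma>0$, integers $T,K$, and a public ball containing every possible $x^*$.
> 2. Each node $i$ privately draws $z_i$ from (4) and sets $x^0=0$.
> 3. For $k=0,\dots,K-1$, each node broadcasts $r_i^k$ and computes $x^{k+1}$ by (3).
> 4. Each node finds the integer vector $v\equiv Q^{T+1}x^K\pmod{p^K}$ with entries in $(-p^K/2,p^K/2]$.
> 5. **Output:** the projection of $\sigma Q^{-T-1}v$ onto the ball.

## IV. Convergence Analysis

**Theorem 1.** Suppose Assumptions 1 and 2 hold. The observation of Algorithm 1 is a function of the rounded outcome alone. For every $\alpha\in(0,1/2]$, there are $\sigma$, $T$ and $K=O(\log(1/\alpha))$ for which the algorithm is $\alpha$-accurate. The implied constant depends on the catalog and $U$.

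*Proof.* See Appendix C.

**Remark 1.** An arbitrarily small public ridge enforces Assumption 2. Add $I/(2n)$ to every matrix in $\mathcal H_1$ and multiply all objectives by $2n$. Modulo $2$, node 1 then has Hessian $I$ and every other node has Hessian $0$. The results apply to this regularized problem, with constants depending on $n$.

## V. Differential Privacy

### A. Bounded Budget for Unlocked Catalogs

**Lemma 3.** Under Assumption 1, releasing the rounded outcome is $(C\log(2/\beta),\beta)$-DP for every $\sigma>0$ and $\beta\in(0,1)$.

*Proof.* See Appendix D.

**Theorem 2.** Suppose Assumption 1 holds.

(a) If the catalog is unlocked, then
$$\epsilon^*(\alpha,\beta)\le C\log(2/\beta)\qquad\text{for all }\alpha>0,\ \beta\in(0,1).$$
Moreover, on every finite set of rational linear terms, some exact protocol is $(0,0)$-DP.

(b) If Assumption 2 holds, then Algorithm 1 is $(C\log(2/\beta),\beta)$-DP for all $\beta\in(0,1)$ simultaneously, whatever $\sigma$, $T$ and $K$ are.

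*Proof.* See Appendix E.

### B. Unbounded Budget for Locked Catalogs

Let $J=\sum_i(|\mathcal H_i|-1)$.

**Theorem 3.** Suppose Assumption 1 holds, the catalog is locked, and $0\le\beta<1/J$. For every finite $\epsilon$, there are $\alpha>0$ and a finite set of rational linear terms on which no protocol is both $\alpha$-accurate and $(\epsilon,\beta)$-DP. In particular,
$$\lim_{\alpha\to0}\epsilon^*(\alpha,\beta)=\infty .$$

*Proof.* See Appendices F and G.

The proof tracks the overlap of the message distributions under different profiles. A lock forces every protocol to lose a fixed fraction of this overlap while the possible outcomes still form a dense set. That set contains a rescaled copy of any finite hard family of outcomes, so the loss can be imposed again.

**Remark 2.** For two nodes with two Hessians each, the range $\beta<1/2$ is sharp. Let a fair public coin select a node. The other node publishes its objective, and the selected node announces $x^*$. This protocol is exact and $(0,1/2)$-DP.

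### C. Explicit Criteria

**Corollary 1.** Suppose Assumption 1 holds, $J\ge1$ and $0<\beta<1/J$.

(a) Let $d=1$. Then $\sup_\alpha\epsilon^*(\alpha,\beta)<\infty$ if and only if a single prime divides the reduced numerators of all products $X_{i,S}X_{j,S'}$ with $i\ne j$.

(b) Let $N=2$ and $\mathcal H_i=\{H_i^0,S_i\}$. Then $\sup_\alpha\epsilon^*(\alpha,\beta)<\infty$ if and only if no eigenvalue of $\Theta=X_{1,S_1}X_{2,S_2}$ is the reciprocal of an algebraic integer.

*Proof.* See Appendix H.

## VI. Numerical Example

Take $d=1$, $\mathcal H_1=\{1,3\}$ and $\mathcal H_2=\{b,b+2\}$, with $b>0$ rational. With reference profile $(1,b)$, we have $\Theta=4/(b+3)^2$. Its reciprocal is an integer exactly when $b$ is an odd integer. Corollary 1 then gives the example in the abstract.

For $b=2$, Assumption 2 holds with $p=2$ and $G=1$. The rounded outcome $\tilde x=5$, $\tilde g=(3,-3)$ arises from four instances:
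$$(H_1,z_1)\in\{(1,-2),(3,-12)\},\qquad (H_2,z_2)\in\{(2,-13),(4,-23)\}.$$
All four produce the same run of (3).

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $x^k$ | 0 | 1 | 1 | 5 |
| $(r_1^k,r_2^k)$ | (0, 1) | (3, 1) | (7, 5) | (3, 13) |

For $b=1$ or $b=3$, the two curvatures at each node are equally far apart. Yet for $\beta<1/2$, no finite budget suffices at all accuracies.

## VII. Conclusions

For quadratic objectives with finite rational catalogs and adjacency that preserves the outcome, we have determined when the optimal $(\epsilon,\beta)$ budget stays bounded as the error vanishes, for $0<\beta<1/J$. The answer depends on the arithmetic of the Hessians.

The constant in Theorem 2 grows with $N$, $d$ and $\log Q$ and need not be small. For real linear terms, the accuracy must be chosen in advance. Theorem 3 gives no useful rate of divergence. Finding that rate, and treating irrational or infinite catalogs, are left open.

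## Appendix

### A. Proof of Lemma 1

Each message depends only on its sender's input and the past. Hence the pairs $(u_i,\hat x_i)$ are independent given $\mathcal O$, and
$$\mathbb E\|\hat x_1-\mathbb E[\hat x_1\mid\mathcal O]\|^2\le\mathbb E\|\hat x_1-\hat x_2\|^2\le4\alpha^2.$$
So $\mathbb E[\hat x_1\mid\mathcal O]$ estimates $x^*$ with mean-square error at most $9\alpha^2$. The claim follows because $\sum_iu_i=-Hx^*$ and the conditional variances of the $u_i$ add. ∎

### B. Proof of Lemma 2

We use the decomposition method of [6]–[8]. For a finite set $\mathcal P$ of rational outcomes, let $\Gamma_i(\mathcal P)$ be the graph that joins $w,w'\in\mathcal P$ when $\pi_{i,S}(w)=\pi_{i,S}(w')$ for some $S\in\mathcal H_i$.

Suppose $|\mathcal P|\ge2$ and all these graphs are connected. Let $\Lambda_i$ be generated by the differences $w_i-w_i'$ with $w,w'\in\mathcal P$. Along an edge of $\Gamma_i$, (1) gives
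$$w_i-w_i'=-X_{i,S}\sum_{j\ne i}(w_j-w_j').$$
Summing along paths yields (2), a contradiction.

Now start with the set $\mathcal P$ of all possible outcomes. While $|\mathcal P|\ge2$, the first node with a disconnected graph announces the component containing the true outcome, and this component replaces $\mathcal P$. The node knows the component, because all candidates consistent with its input are joined to each other. The process ends at the true outcome, and every message is determined by that outcome. ∎

### C. Proof of Theorem 1

(i) We first bound the noise. For real $y$, comparison with an integral gives
$$\sum_{z\in Q^{-k}\mathbb Z}e^{-|z-y|}\le3Q^k,\qquad \sum_{z\in Q^{-k}\mathbb Z}e^{-|z-y|/2}\le5Q^k .$$
Let $Z(y_i)$ be the normalizing sum in (4), and put $\zeta_i=\operatorname{dep}(z_i)+\|z_i-y_i\|_1$. Summing over depths, and using the nearest integer vector for the lower bound, we obtain
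$$e^{-d/2}\le Z(y_i)\le2\cdot3^d,\qquad \mathbb Ee^{\zeta_i/2}\le\frac{e^{d/2}5^d}{1-e^{-1/2}}\le3\cdot9^d. \tag{5}$$
Since $\sigma\tilde x-x^*=-\sigma H^{-1}\sum_i(z_i-y_i)$, it follows that
$$\mathbb E\|\sigma\tilde x-x^*\|^2\le C\sigma^2. \tag{6}$$
Neither (5) nor (6) uses Assumption 2.

(ii) Suppose $x^k\equiv\tilde x\pmod{p^k}$, which holds for $k=0$. By Assumption 2,
$$r_i^k\equiv\tilde g_i+H_i(x^k-\tilde x)\equiv\tilde g_i+H_i^0(x^k-\tilde x)\pmod{p^{k+1}}. \tag{7}$$
As $\sum_i\tilde g_i=0$, we get $G\sum_ir_i^k\equiv x^k-\tilde x$, and hence $x^{k+1}\equiv\tilde x\pmod{p^{k+1}}$. Thus $x^k=\tilde x\bmod p^k$ for all $k$, and (7) expresses every message through the rounded outcome.

(iii) If every $\zeta_i\le T$, then $Q^{T+1}\tilde x$ is an integer vector with entries bounded by $CQ^{T+1}(U/\sigma+T)$. When $p^K$ exceeds twice this bound, $v=Q^{T+1}\tilde x$. By (5), the remaining event has probability at most $Ce^{-T/2}$, and on it the error is at most the diameter of the ball. Take $\sigma$ to be a small multiple of $\alpha$ and $T$ a large multiple of $\log(1/\alpha)$. Then (6) gives $\alpha$-accuracy with $K=O(\log(1/\alpha))$. ∎

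### D. Proof of Lemma 3

Let $F,F'$ be adjacent at node $i$, and put $\Delta=H_i-H_i'$. Then $y_i'=y_i+\Delta x^*/\sigma$. For each profile, the rounded outcome determines $z$. The outcome produced by $z$ under $F$ is produced under $F'$ by
$$z_i'=z_i+\Delta\tilde x,\qquad z_j'=z_j\quad(j\ne i).$$
Since $QH^{-1}$ is an integer matrix, $\operatorname{dep}(z_i')\le1+\max_j\operatorname{dep}(z_j)$. Moreover,
$$z_i'-y_i'=z_i-y_i-\Delta H^{-1}\sum_j(z_j-y_j).$$
By (4) and (5), the log-likelihood ratio of this outcome under $F$ against $F'$ is at most $C(1+\sum_j\zeta_j)$. By (5) and independence, $\mathbb P(\sum_j\zeta_j>t)\le(3\cdot9^d)^Ne^{-t/2}$. So the log-likelihood ratio exceeds $C\log(2/\beta)$ with probability at most $\beta$ under $F$, which implies the claim. ∎

### E. Proof of Theorem 2

Part (b) follows from Theorem 1 and Lemma 3 by post-processing. The last claim of (a) is Lemma 2.

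For the first claim of (a), apply Lemma 3 with $\beta/2$ and call the resulting budget $\epsilon$. Each node samples (4), but replaces $z_i$ by an integer vector nearest to $y_i$ if $\zeta_i>T$. Bound (6) still holds, and the $z_i$ now range over a finite rational set. The nodes run the protocol of Lemma 2 on that set and output $\sigma\tilde x$. This is $\alpha$-accurate for small $\sigma$.

The replacement changes the law of the rounded outcome by at most $Ce^{-T/2}$ in total variation. The protocol is therefore $(\epsilon,\ \beta/2+C(1+e^\epsilon)e^{-T/2})$-DP. Taking $T$ large finishes the proof. ∎

### F. Proof of Theorem 3

Index by $h=0,\dots,J$ the profiles that differ from the reference in at most one node, with $0$ the reference itself. Let $P_h(\cdot\mid w)$ be the law of $\mathcal O$ under profile $h$ and outcome $w$. A *labelled protocol* also assigns an outcome, its label, to each observation. Define its *overlap* at $w$ by
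$$s(w)=\int_{\{\text{label}=w\}}\ \prod_{h=0}^J dP_h(\cdot\mid w)^{1/(J+1)}\ \in[0,1].$$
This is a Hellinger-type affinity, a standard tool for analyzing transcripts [15]. In the next lemma, the linear terms are unrestricted.

**Lemma 4.** Suppose Assumption 1 holds and the catalog is locked. For every $\eta>0$, there is a finite set $\mathcal D$ of rational outcomes such that every labelled protocol has $\min_{w\in\mathcal D}s(w)\le\eta$.

Any such bound for $\mathcal D$ also holds for $a+t\mathcal D$ with $t\ne0$. Indeed, a node can convert its input $(S,\pi_{i,S}(w))$ into $(S,\pi_{i,S}(a+tw))$ on its own. We call this *affine invariance*.

Put $\rho=1-J\beta$ and $\kappa=\rho e^{-\epsilon}/(4J)$, and take $\mathcal D$ from Lemma 4 with $\eta=\kappa\rho/4$. Enlarge it to a product set $\prod_i\mathcal D_i$. Then shrink it by a rational factor so that all instances $(h,w)$ with $w\in\mathcal D$ have linear terms in $[-U,U]^d$.

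Suppose a protocol is $\alpha$-accurate and $(\epsilon,\beta)$-DP on these instances. Apply Lemma 1 with profile $0$ and $w$ uniform on $\mathcal D$, and label each observation by a point of $\mathcal D$ nearest to $\mathbb E[w\mid\mathcal O]$. If $\alpha$ is small enough in terms of $\mathcal D$ and $\rho$, then at every $w\in\mathcal D$ the label is wrong with $P_0$-probability at most $\rho/4$.

For $h\ge1$, the event $\{dP_h<\kappa\,dP_0\}$ has $P_h$-probability at most $\kappa$. By privacy, it has $P_0$-probability at most $e^\epsilon\kappa+\beta$. So with $P_0$-probability at least $\rho/2$, the label is correct and $dP_h\ge\kappa\,dP_0$ for all $h$. Hence $s(w)\ge\kappa\rho/2>\eta$ throughout $\mathcal D$, a contradiction. ∎

### G. Proof of Lemma 4

We use the theorem of Furstenberg and Katznelson [13] in its finite form:

> For every finite $\mathcal D\subset\mathbb Z^r$ and every $c>0$, if $n$ is large enough, then every subset of $\{1,\dots,n\}^r$ with at least $cn^r$ points contains $a+t\mathcal D$ for some $a\in\mathbb Z^r$ and some positive integer $t$.

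**(i) A connected configuration.** Replacing each $\Lambda_i$ by the right side of (2) preserves (2) and enlarges the groups. Repeat until the ranks stop growing. The rational spans $W_i$ of the $\Lambda_i$ then satisfy $X_{i,S}W_j\subseteq W_i$ for $j\ne i$. Put
$$W=\prod_iW_i,\qquad r_i=\dim W_i,\qquad r=\sum_ir_i\ge1.$$

Choose a $\mathbb Z$-basis of each $\Lambda_i$. By (2), there is a finite set $\mathcal C_i\subset W_i$ that contains $0$ and the basis of $\Lambda_i$, and is connected by steps $\pm X_{i,S}e$, where $e$ is a basis vector of some $\Lambda_j$ with $j\ne i$. Let $\mathcal C=\prod_i\mathcal C_i$.

Every graph $\Gamma_i(\mathcal C)$ of Appendix B is connected. Points with the same $i$th coordinate are joined through $S=H_i^0$. A step from $w_i$ to $w_i+X_{i,S}e$ is realized by the edge between the points whose coordinates $i,j$ are $(w_i,e)$ and $(w_i+X_{i,S}e,0)$, with all other coordinates zero.

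The set $\mathcal C$ affinely spans $W$. Its connectivity therefore implies
$$\sum_{S\in\mathcal H_i}(W\cap\ker\pi_{i,S})=W\qquad\text{for every }i. \tag{8}$$
Each summand has dimension $r-r_i$, since $\pi_{i,S}$ maps $W$ onto $W_i$.

Use the bases to identify $W$ with $\mathbb Q^r$, and dilate $\mathcal C$ so that it lies in $\mathbb Z^r$. Let $B=\{1,\dots,n\}^r=\prod_iB_i$. As a rational linear map into $W_i$, each $\pi_{i,S}$ takes at most $Cn^{r_i}$ values on $B$.

**(ii) Reduction to a finite tree.** Only finitely many inputs arise from $B$. Let $q_I(y)$ be the density of the first message $y$ under input $I$, relative to the average of these laws, and let $I(h,w)$ be the speaker's input in instance $(h,w)$. Then $s(w)$ is the mean of
$$s_y(w)\prod_hq_{I(h,w)}(y)^{1/(J+1)},$$
where $s_y$ is the overlap of the protocol that follows $y$.

These functions of $y$, together with the $q_I$, form a bounded finite-dimensional random vector. Its mean is a convex combination of finitely many of its values, say at $y_k$ with weights $\lambda_k$. Sending $y_k$ with probability $\lambda_kq_I(y_k)$ therefore preserves every $s(w)$ with $w\in B$. By induction on the horizon, we may assume that the protocol is a finite tree.

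Let $P_h(\tau\mid w)$ be the probability of reaching vertex $\tau$, and write $\tau y$ for its child under message $y$. Define
$$\mu(\tau\mid w)=\prod_hP_h(\tau\mid w)^{1/(J+1)},\qquad \ell(\tau\mid w)=\mu(\tau\mid w)-\sum_y\mu(\tau y\mid w).$$
At an internal vertex, the *loss* $\ell$ is nonnegative by the AM–GM inequality.

**(iii) A stopping rule.** Let $\mathbb P$ be the joint law of $w$ and the leaf when $w$ is uniform on $B$ and the profile is $0$. Let $A_{i,S}(\tau\mid v)$ be the product of node $i$'s message probabilities on the path to $\tau$, under input $(S,v)$. Write $A_i$ when $S=H_i^0$. Let $a_i(\tau)$ be the mean of $A_i(\tau\mid w_i)$ over $B_i$, and set
$$P_0(\tau)=\prod_ia_i(\tau),\qquad L_i=\frac{A_i(\tau\mid w_i)}{a_i(\tau)},\qquad L=\prod_iL_i=\frac{P_0(\tau\mid w)}{P_0(\tau)}.$$
Vertices with $P_0(\tau)=0$ have $\mu=0$ throughout $B$ and are ignored. At every other vertex, $L$ has mean $1$ over $B$.

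Fix parameters $D,R>1$ and $\theta>0$, to be chosen below. Call $w$ *balanced* at $\tau$ if $P_0(\tau\mid w)>0$ and
$$R^{-1}\le P_h(\tau\mid w)/P_0(\tau\mid w)\le R\quad\text{for all }h.$$
Working down from the root, call $w\in B$ *eligible* at $\tau$ if it is balanced there, satisfies $D\le L\le1/\theta$, and was not stopped at an ancestor. If at least $\theta n^r$ points are eligible, they are all *stopped* at $\tau$. Otherwise none is. Let $\mathcal S_\tau$ be the set stopped at $\tau$, and put
$$m(w)=\sum_{\tau:\,w\in\mathcal S_\tau}\mu(\tau\mid w),\qquad \bar m=n^{-r}\sum_{w\in B}m(w).$$
By telescoping, $1-m(w)$ is the total loss before $w$ is stopped, plus the total $\mu$-weight of the leaves on whose paths $w$ is never stopped.

**(iv) Stopping costs a fixed fraction.** We show that there are $D$ and $c_0>0$, depending only on the catalog, such that for large $n$
$$\bar m\le1-c_0. \tag{9}$$

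Choose $a$ uniformly from the integer points of $[n/3,2n/3]^r$. Independently, choose $t_1,\dots,t_r$ uniformly from $\{1,\dots,\lfloor n/C\rfloor\}$. For $c=(c_1,\dots,c_r)\in\mathcal C^r$, let
$$w^c=a+\sum_lt_lc_l,$$
where $C$ is large enough that all these points lie in $B$. Each $w^c$ takes any given value with probability at most $Cn^{-r}$.

For each $c$, choose $c'\in\mathcal C^r$ so that the vectors $c_l'-c_l$ are linearly independent. The pair $(w^c,w^{c'})$ determines $(a,t)$, so it takes any given value with probability at most $Cn^{-2r}$.

Let $M(\tau)$ be the harmonic mean of the $\nu=(J+1)|\mathcal C|^r$ numbers $P_h(\tau\mid w^c)$, taken as zero if one of them vanishes. It equals $1$ at the root and is at most $\nu$ times their minimum. We claim that
$$M(\tau)-\sum_yM(\tau y)\le\nu^2\sum_c\ell(\tau\mid w^c). \tag{10}$$

To prove (10), assume $M(\tau)>0$. Let $q_{h,c}(y)$ be the probability of message $y$ at $\tau$ in instance $(h,w^c)$. Let $o_c(y)$ be the length of the smallest interval containing $\sqrt{q_{h,c}(y)}$ for all $h$. We use two elementary inequalities for nonnegative numbers with minimum $q_-$ and maximum $q_+$.

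- For any positive weights, the arithmetic mean exceeds the harmonic mean by at most $(\sqrt{q_+}-\sqrt{q_-})^2$ [16]. This follows by averaging $q+q_-q_+/q\le q_-+q_+$.
- For $J+1$ equally weighted numbers, the arithmetic mean exceeds the geometric mean by at least $(\sqrt{q_+}-\sqrt{q_-})^2/(J+1)$. To see this, replace both extremes by $\sqrt{q_-q_+}$ and apply AM–GM.

Let $i$ be the speaker. If two indices in $\mathcal C^r$ differ in one component along an edge of $\Gamma_i(\mathcal C)$, their points give node $i$ the same input for some Hessian. Their intervals therefore intersect. By connectivity, the full range of $\sqrt{q_{h,c}(y)}$ has length at most $\sum_co_c(y)$.

The ratio $M(\tau y)/M(\tau)$ is a weighted harmonic mean of the $q_{h,c}(y)$, with weights independent of $y$. The corresponding arithmetic means sum to $1$ over $y$. The two inequalities thus give
$$1-\sum_y\frac{M(\tau y)}{M(\tau)}\le|\mathcal C|^r\sum_{c,y}o_c(y)^2\le\nu\sum_c\frac{\ell(\tau\mid w^c)}{\mu(\tau\mid w^c)} .$$
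Since $M(\tau)\le\nu\mu(\tau\mid w^c)$, this proves (10).

Now cut each path when the first of the points $w^c$ is stopped, and sum (10) above the cut. At a leaf where none has been stopped, use $M\le\nu\mu(\tau\mid w^c)$. Where $w^c$ is stopped, use $M\le\nu P_0(\tau\mid w^{c'})$. We obtain
$$1\le\nu^2\sum_c\big(1-m(w^c)\big)+\nu\sum_c\ \sum_{\tau:\,w^c\in\mathcal S_\tau}P_0(\tau\mid w^{c'}).$$
The first term has expectation at most $C(1-\bar m)$. The second has expectation at most
$$Cn^{-r}\sum_w\sum_{\tau:\,w\in\mathcal S_\tau}P_0(\tau)\le\frac CD\,n^{-r}\sum_w\sum_{\tau:\,w\in\mathcal S_\tau}P_0(\tau\mid w)\le\frac CD,$$
because the vertices at which a given $w$ is stopped form an antichain. Taking $D$ large proves (9), for all $R$ and $\theta$.

**(v) Little overlap escapes the stopping rule.** Fix $\gamma\in(0,1)$. We choose $R$ and $\theta$, independently of $n$ and the protocol, so that for large $n$ the unstopped paths contribute at most $2\gamma$ to the mean of $s$ over $B$.

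At a vertex where $w$ is unbalanced,
$$\mu(\tau\mid w)\le R^{-1/(J+1)}\sum_hP_h(\tau\mid w).$$
Summing over the first such vertices shows that paths that become unbalanced contribute at most $(J+1)R^{-1/(J+1)}$. Choose $R$ to make this at most $\gamma$.

Let $\mathcal E$ consist of the pairs $(w,\text{leaf})$ such that the leaf has label $w$, and $w$ is always balanced and never stopped on its path. Since $\mu\le RP_0$ on $\mathcal E$, it suffices to prove $\mathbb P(\mathcal E)\le\gamma_0:=\gamma/R$. Suppose otherwise, and set
$$\lambda=\gamma_0/(4N),\qquad D_1=DR^{4(J+1)}\lambda^{1-N}.$$

We remove two kinds of pairs from $\mathcal E$.

- Remove those for which some $L_j$ falls below $\lambda$. Since $\mathbb P(\tau\mid w_j)=L_jP_0(\tau)$, summing over first crossings bounds their probability by $N\lambda=\gamma_0/4$.
- Remove those for which no $L_j$ ever reaches $D_1$. Each leaf has only one label, so their probability is at most $D_1^Nn^{-r}$, which is below $\gamma_0/4$ for large $n$.

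A message changes only its speaker's $L_j$. Hence there is a node $i$ such that the set $\mathcal F_0$ of remaining pairs on which $L_i$ reaches $D_1$ strictly first has probability at least $\gamma_0/(2N)$.

For $\mathcal F\subseteq\mathcal F_0$, call $w$ *$\mathcal F$-live* at $\tau$ if $(w,\text{leaf})\in\mathcal F$ for some leaf whose path contains $\tau$. An *$S$-fiber* is a nonempty set $\varphi=\{w\in B:\pi_{i,S}(w)=v\}$. For a parameter $\gamma_1>0$, call it *$\mathcal F$-thin* at $\tau$ if
$$\sum_{w\in\varphi,\ \mathcal F\text{-live at }\tau}\ \prod_{j\ne i}L_j<\gamma_1n^{r-r_i}.$$

Live points are balanced, so $A_i(\tau\mid w_i)\le RA_{i,S}(\tau\mid v)$ for them. If $\varphi$ is thin at $\tau$, the pairs of $\mathcal F$ that pass through $\tau$ with $w\in\varphi$ therefore have probability at most
$$R\gamma_1n^{-r_i}\,A_{i,S}(\tau\mid v)\prod_{j\ne i}a_j(\tau).$$
The product $A_{i,S}\prod_{j\ne i}a_j$ is the probability of reaching $\tau$ when node $i$ has input $(S,v)$ and the others have uniform reference inputs. It sums to at most $1$ over the first thin vertices. There are at most $Cn^{r_i}$ fibers, so
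$$\mathbb P\big(\text{pairs in }\mathcal F\text{ whose }S\text{-fiber is ever }\mathcal F\text{-thin on their path}\big)\le CR\gamma_1. \tag{11}$$

List $\mathcal H_i$ as $S_1,\dots,S_q$, where $q\le J+1$. Obtain $\mathcal F_l$ from $\mathcal F_{l-1}$ by deleting the pairs in (11), with $\mathcal F=\mathcal F_{l-1}$ and $S=S_l$. For $\gamma_1=\gamma_0/(4NCR(J+1))$, the set $\mathcal F_q$ is nonempty. Take a pair $(w^{(q)},\text{leaf})\in\mathcal F_q$, and let $\tau$ be the first vertex on its path with $L_i\ge D_1R^{-2q}$.

Consider the walks $w^{(q)},w^{(q-1)},\dots,w^{(0)}$ in which $w^{(l-1)}$ lies in the $S_l$-fiber of $w^{(l)}$ and is $\mathcal F_{l-1}$-live at $\tau$. Two balanced points in one fiber have values of $L_i$ within a factor $R^2$ of each other. This applies at $\tau$ and all its ancestors. So every point reached by such steps has $L_i<D_1$ before $\tau$ and $L_i\ge D_1R^{-4q}$ at $\tau$. Since the point is $\mathcal F_0$-live, at $\tau$ it satisfies
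$$\lambda\le L_j<D_1\quad(j\ne i),\qquad L\ge D_1R^{-4q}\lambda^{N-1}\ge D. \tag{12}$$

By the definition of $\mathcal F_l$, the $S_l$-fiber of $w^{(l)}$ is not $\mathcal F_{l-1}$-thin at $\tau$. By (12), each step thus has at least $\gamma_1D_1^{1-N}n^{r-r_i}$ choices.

By (8), the increments of the walks with a given endpoint lie in an affine space of dimension $k=q(r-r_i)-r$. This space projects injectively onto some $k$ coordinates, so at most $(2n)^k$ walks share an endpoint. Hence there are at least $2\theta n^r$ distinct endpoints, where we now fix
$$\theta=\tfrac12\big(2^{-r}\gamma_1D_1^{1-N}\big)^{J+1}.$$
This choice is not circular, as $\gamma_1$ and $D_1$ do not depend on $\theta$.

Since $L$ has mean $1$, at most $\theta n^r$ endpoints have $L>1/\theta$. The others are balanced, satisfy (12), and were not stopped before $\tau$ because they are $\mathcal F_0$-live. They are therefore eligible, and numerous enough to be stopped at $\tau$. This contradicts $\mathcal F_0\subseteq\mathcal E$ and completes (v).

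**(vi) Conclusion.** Define
$$\eta_*=\inf_{\mathcal D}\ \sup_{\text{labelled protocols}}\ \min_{w\in\mathcal D}s(w),$$
where $\mathcal D$ ranges over nonempty finite subsets of $\mathbb Z^r$. Choose $\mathcal D$ whose value is at most $\eta_*+\gamma$.

Take any labelled protocol on $B$, and let $s_\tau$ be the overlap of its subprotocol starting at $\tau$. By affine invariance, the set
$$\mathcal X_\tau=\{w\in B:s_\tau(w)>\eta_*+\gamma\}$$
contains no copy $a+t\mathcal D$. By [13], $|\mathcal X_\tau|=o(n^r)$, uniformly over protocols and vertices.

A nonempty $\mathcal S_\tau$ has at least $\theta n^r$ points, and on it $\mu(\tau\mid w)/P_0(\tau)\in[D/R,R/\theta]$. Thus $\mathcal X_\tau$ carries an $o(1)$ fraction of the $\mu$-weight of $\mathcal S_\tau$, again uniformly. The paths on which $w$ is stopped at $\tau$ contribute exactly $\mu(\tau\mid w)s_\tau(w)$ to $s(w)$. Together with (9) and (v), this gives
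$$\min_{w\in B}s(w)\le n^{-r}\sum_{w\in B}s(w)\le2\gamma+(1-c_0)(\eta_*+\gamma)+o(1).$$
The bound holds for every protocol, so it also bounds $\eta_*$. Letting $n\to\infty$ and then $\gamma\to0$ yields $\eta_*\le(1-c_0)\eta_*$. Hence $\eta_*=0$. ∎

### H. Proof of Corollary 1

By Theorems 2 and 3, it suffices to decide when the catalog is locked.

(a) Write $\sum_SX_{i,S}\mathbb Z=\xi_i\mathbb Z$ and $\Lambda_i=t_i\mathbb Z$. Let $v_p$ be the $p$-adic valuation, with $v_p(0)=\infty$. Condition (2) reads
$$v_p(t_i)\ge v_p(\xi_i)+\min_{j\ne i}v_p(t_j)\qquad\text{for all }i\text{ and }p. \tag{13}$$
A prime has the stated property exactly when $v_p(\xi_i)+v_p(\xi_j)>0$ for all $i\ne j$.

Suppose such a prime exists and (13) has a nonzero solution. Let $i$ minimize $v_p(t_i)$, and let $j$ minimize it among the other nodes. Both values are finite by (13). Adding the inequalities for $i$ and $j$ gives $v_p(\xi_i)+v_p(\xi_j)\le0$, a contradiction.

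Suppose no such prime exists. For each $p$, choose $i$ minimizing $v_p(\xi_i)$, and prescribe $v_p(t_i)=0$ and $v_p(t_l)=v_p(\xi_l)$ for $l\ne i$. These valuations define rational numbers, with $t_l=0$ exactly when $\xi_l=0$. They are not all zero and satisfy (13).

(b) Here (2) is equivalent to the existence of a nonzero finitely generated $\Lambda\subset\mathbb Q^d$ with $\Lambda\subseteq\Theta\Lambda$. In one direction take $\Lambda=\Lambda_1$. In the other take $\Lambda_1=\Lambda$ and $\Lambda_2=X_{2,S_2}\Lambda$.

Given such a $\Lambda$, the matrix $\Theta$ maps its span bijectively to itself, and the inverse map preserves $\Lambda$. That inverse has an integer matrix in a basis of $\Lambda$, so its eigenvalues are algebraic integers.

Conversely, suppose the reciprocal of an eigenvalue of $\Theta$ is a root of a monic integer polynomial $\chi$ of degree $k$. Put $\chi^*(t)=t^k\chi(1/t)$. The kernel of $\chi^*(\Theta)$ is a nonzero rational invariant subspace. On it, $\Theta$ is invertible and $\chi(\Theta^{-1})=0$. For any nonzero rational $v$ in this subspace, $\Lambda=\mathbb Z[\Theta^{-1}]v$ is finitely generated and satisfies $\Lambda\subseteq\Theta\Lambda$. ∎
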